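# PRIOR BELIEFS COMPATIBLE WITH ADAPTIVE POSTERIOR RATES OVER BESOV SPACES UNDER POINTWISE AND UNIFORM RISKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which priors on a function observed in Gaussian white noise can be given an adaptive posterior by an arbitrarily small change in total variation. Priors are arbitrary probability measures on $B^0_{\infty,1}$ and may not depend on the sample size. The answer depends on how much adaptation is required. For a countable set of smoothness indices, every prior can be so modified, up to a factor $(\log n)^3$ in the supremum norm, or with the exact adaptive $l^u$-rate for a given point and a given $u$. For adaptation up to logarithmic factors, uniformly over intervals of smoothness, the distance from a prior to the adaptive priors equals the infimum of the prior mass left uncovered by adaptive confidence bands. For contraction at the local oracle rate at a given point, with polynomially small error probability, the distance equals the prior probability that the function lacks a polished tail at that point. This last formula holds for all priors under a multiscale pointwise loss, and for sign-invariant priors under the usual one. The exact pointwise results assume that the wavelets do not degenerate at the point.

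**Key words and phrases:** Adaptation, Bayesian inference, Besov spaces, confidence bands, pointwise risk, polished tail, wavelets.

## 1. Introduction

Wavelet thresholding recovers a function of unknown smoothness at the best possible rate, both at a point and uniformly (see Donoho, Johnstone, Kerkyacharian and Picard (1995) and Cai (2003)). Bayesian wavelet methods aim to do the same while also expressing what is believed about the function. In particular, Abramovich, Sapatinas and Silverman (1998) showed how the hyperparameters of a prior determine the Besov spaces in which its realizations lie.

These two aims can conflict. Zhao (2000) showed that an independent Gaussian prior cannot both be supported on a Sobolev space and attain the minimax rate over its balls. Pensky (2006) compared optimality with *a-priori* Besov membership under the global risk. Bochkina and Sapatinas (2009) made the comparison under pointwise $l^u$-risks, for Bayes factor estimators based on a parametric family of spike-and-slab priors. Their sufficient conditions for the two properties are disjoint in the non-adaptive case and overlap in the adaptive case. Behind these comparisons lies a question that involves no particular family: *which prior beliefs are compatible with optimal local behavior of the posterior?*

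Later work has concentrated on specific priors. Hoffmann, Rousseau and Schmidt-Hieber (2015) proved adaptive contraction in the supremum norm for spike-and-slab priors and for certain sieve priors depending on $n$. They also showed that the usual testing argument is inadequate for this loss. Ročková and Rousseau (2024) obtained local rates for spike-and-slab and tree priors. Agapiou and Castillo (2024) and Agapiou, Castillo and Egels (2026) obtained adaptation from heavy tails. In the other direction, Arbel, Gayraud and Rousseau (2013) found a globally adaptive prior that loses a power of $n$ at a point. We know of no earlier description of the set of all adaptive priors, or of its closure.

A separate literature concerns confidence sets. These cannot adapt in general (Low (1997)), but they can under self-similarity or polished tail conditions (Picard and Tribouley (2000), Giné and Nickl (2010), Bull (2012), and Szabó, van der Vaart and van Zanten (2015)). Hoffmann and Nickl (2011) and Bull (2012) showed that finitely many smoothness values and a continuum of them behave differently in this respect. A standard argument for such conditions is that certain natural priors give them probability one. We show that conditions of this kind are forced on every sufficiently adaptive prior and that, up to a small change in total variation, nothing else is.

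We determine the total variation distance from an arbitrary prior to the adaptive priors in three settings:

(a) for countably many Besov balls, the distance is zero;

(b) for a continuum of balls and rates up to logarithmic factors, it is the mass that adaptive confidence bands cannot cover;

(c) for the oracle rate at a point, it is the mass of the functions without a polished tail there (for the usual pointwise loss, we prove this for sign-invariant priors).

All results are for the Gaussian white noise model. The upper bounds apply to the posterior distribution, and hence to posterior means and medians. The necessary conditions concern the posterior distribution, not individual Bayes rules.

In Section 2 we recall the model and the optimal rates. In Section 3 we define the notions of adaptation and list our assumptions. Section 4 contains the main theorems. In Section 5 we apply them to the priors commonly used to model Besov regularity. Proofs and auxiliary statements are in the Appendix.

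## 2. Adaptive Rates of Convergence over Besov Spaces under Pointwise and Uniform Risks

Consider the model $dY(t)=f(t)\,dt+n^{-1/2}dW(t)$, $t\in[0,1]$. In an orthonormal wavelet basis $\{\psi_{jk}\}$, with the scaling functions placed at level $j=0$, it becomes
$$Y_{jk}=\theta_{jk}+n^{-1/2}\xi_{jk},\qquad j\ge0,\quad k\in K_j, \tag{2.1}$$
where $\theta_{jk}=\theta_{jk}(f)$ and the $\xi_{jk}$ are independent $N(0,1)$ variables. We write $\mathbb P_f$ and $\mathbb E_f$ for probability and expectation in (2.1). Put
$$a_j(f)=2^{j/2}\max_k|\theta_{jk}|,\qquad \|f\|_*=\sum_{j\ge0}a_j(f).$$
The parameter space is the separable Banach space $\Theta=\{f:\|f\|_*<\infty\}=B^0_{\infty,1}$.

We define Besov balls by their usual sequence norms. If $\nu=r-1/p>0$, then $B^r_{p,q}(A)$ is contained in
$$H(\nu,A)=\{f: a_j(f)\le A2^{-j\nu}\text{ for all }j\}=B^\nu_{\infty,\infty}(A).$$
Let
$$\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{1/2},\qquad \rho_n(\nu)=\varepsilon_n^{2\nu/(2\nu+1)}. \tag{2.2}$$
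The adaptive minimax rate over $B^r_{p,q}(A)$ under the pointwise $l^u$-risk is $\rho_n(\nu)^u$ (Cai (2003); see Lepski (1990) for Hölder classes). The minimax rate in the supremum norm is the same. It is therefore enough to work with the balls $H(\nu,A)$.

Fix $t_0\in(0,1)$, and define the details of $f$ at $t_0$ and their tail sums by
$$d_j(f)=\sum_k\theta_{jk}\psi_{jk}(t_0),\qquad T_j(f)=\sum_{i\ge j}|d_i(f)|.$$
The *local oracle rate* is
$$r_n(f)=\min_{j\ge0}\{2^{j/2}\varepsilon_n+T_j(f)\}. \tag{2.3}$$
It is $O(\rho_n(\nu))$ on $H(\nu,A)$, and it can be much smaller when $f$ is smoother near $t_0$ than elsewhere.

## 3. Adaptive Priors

### 3.1. Bayesian model

A *prior* is a Borel probability measure on $\Theta$ that does not depend on $n$. No independence or parametric structure is assumed. For priors $\mu,\Pi$ and a set $\mathcal A$ of priors, let
$$\|\Pi-\mu\|=\sup_E|\Pi(E)-\mu(E)|,\qquad \operatorname{dist}(\mu,\mathcal A)=\inf_{\Pi\in\mathcal A}\|\Pi-\mu\|.$$
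If $\|\Pi-\mu\|\le\delta$, the two priors agree to within $\delta$ on every statement about $f$, including its Besov membership. They also agree to within $\delta$ on every prediction about the data, for every $n$.

We use three losses, all of them seminorms dominated by a multiple of $\|\cdot\|_*$:
$$\ell_\infty(f)=\|f\|_\infty,\qquad \ell_0(f)=|f(t_0)|,\qquad \ell_1(f)=T_0(f).$$
The multiscale loss $\ell_1\ge\ell_0$ is the pointwise counterpart of $\|\cdot\|_*$, the loss used by Hoffmann, Rousseau and Schmidt-Hieber (2015). For $1\le u<\infty$, the *posterior $l^u$-risk* is
$$R_n^u(\Pi,f_0,\ell)=\mathbb E_{f_0}\int\ell(f-f_0)^u\,\Pi(df\mid Y).$$
It bounds the $l^u$-risk of the posterior mean. For $\ell_0$ it also bounds half that of the posterior median.

### 3.2. Notions of adaptation

A prior $\Pi$ is *nearly adaptive*, written $\Pi\in\mathcal N(\ell)$, if for every $A>0$ and every compact interval $I\subset(0,\infty)$ there is a $\kappa$ such that, for all large $n$,
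$$R_n^1(\Pi,f_0,\ell)\le(\log n)^\kappa\rho_n(\nu)\qquad\text{for all }\nu\in I,\ f_0\in H(\nu,A). \tag{3.1}$$

A prior is *oracle adaptive at $t_0$*, written $\Pi\in\mathcal O(\ell)$ with $\ell\in\{\ell_0,\ell_1\}$, if for every $A>0$ there are $M,B>0$ such that, for all large $n$,
$$\sup_{\|f_0\|_*\le A}\mathbb E_{f_0}\Pi\big(\ell(f-f_0)>Mr_n(f_0)\mid Y\big)\le n^{-B}. \tag{3.2}$$
The polynomial bound has the same form as in Theorem 3.1 of Hoffmann, Rousseau and Schmidt-Hieber (2015).

A *band* is a sequence of random sets $\mathcal C_n=\mathcal C_n(Y)\subset\Theta$, indexed by dyadic $n$, such that $\{(f,Y):f\in\mathcal C_n(Y)\}$ is measurable. It *covers* $g$ if $\mathbb P_g(g\in\mathcal C_n)\to1$. It is *adaptive* for $\ell$ if for every $A$ and $I$ as above there is a $\kappa$ such that
$$\sup_{\nu\in I}\ \sup_{f_0\in H(\nu,A)}\mathbb P_{f_0}\Big(\sup_{f\in\mathcal C_n}\ell(f-f_0)>(\log n)^\kappa\rho_n(\nu)\Big)\to0. \tag{3.3}$$
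A ball of adaptive radius around an adaptive estimator is an example.

Finally, $f$ has a *polished tail at $t_0$* if, for some integer $L$,
$$T_j(f)\le L\sum_{i=j}^{j+L}|d_i(f)|\qquad\text{for all }j\ge0. \tag{3.4}$$
It is equivalent to require (3.4) only for large $j$, since $L$ can be increased. This is a pointwise version of the condition of Szabó, van der Vaart and van Zanten (2015). Let $\mathcal P_L$ be the set defined by (3.4), and let $\mathcal P=\bigcup_L\mathcal P_L$.

### 3.3. Assumptions

**(S1)** $|K_j|\asymp2^j$, $\|\psi_{jk}\|_\infty\le C2^{j/2}$, and at each point at most $C$ wavelets of each level are non-zero.

**(S2)** $\lambda_j^2:=\sum_k\psi_{jk}(t_0)^2\ge c2^j$ for all $j$ and some $c>0$.

Condition (S1) holds for the usual compactly supported bases. Condition (S2) holds, for example, for the Haar basis. It is used only where stated.

## 4. Priors That Can Be Made Adaptive

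### 4.1. The countable case

Optimality over countably many smoothness classes places no restriction on prior beliefs.

**Theorem 1.** *Assume* (S1). *Let $\mu$ be any prior, let $\delta>0$, and let $Q\subset(0,\infty)$ be countable.*

(a) *There is a prior $\Pi$ with $\|\Pi-\mu\|\le\delta$ such that, for all $\nu\in Q$, $A>0$ and $1\le u<\infty$,*
$$\sup_{f_0\in H(\nu,A)}R_n^u(\Pi,f_0,\ell_\infty)=O\big(\{(\log n)^3\rho_n(\nu)\}^u\big).$$

(b) *Assume also* (S2), *and fix $1\le u<\infty$. There is a prior $\Pi$ with $\|\Pi-\mu\|\le\delta$ such that, for all $\nu\in Q$ and $A>0$,*
$$\sup_{f_0\in H(\nu,A)}R_n^u(\Pi,f_0,\ell_0)=O\big(\rho_n(\nu)^u\big).$$

**Remark 1.** Take $Q$ to be the positive rationals in (a). Since the balls are nested, the posterior risk is then at most $n^{-u\nu/(2\nu+1)+o(1)}$ over every $B^r_{p,q}(A)$ with $\nu=r-1/p>0$, for all points and all $u$ at once. The constants, and the sample size from which the bounds hold, depend on $\mu$ and $\delta$.

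### 4.2. The continuous case

A restriction appears when the rates must hold uniformly in the smoothness.

**Theorem 2.** *Assume* (S1), *and let $\ell$ be $\ell_\infty$ or $\ell_0$. For every prior $\mu$,*
$$\operatorname{dist}(\mu,\mathcal N(\ell))=\inf\mu\{g:(\mathcal C_n)\text{ does not cover }g\},$$
*where the infimum is over all bands that are adaptive for $\ell$. The distance is unchanged if* (3.1) *is required for $(R_n^u)^{1/u}$ for every $1\le u<\infty$.*

**Remark 2.** The inequality "$\ge$" rests on a familiar fact: credible balls have the right coverage on average over the prior (see Section 5.2 of Hoffmann, Rousseau and Schmidt-Hieber (2015), and Kleijn (2021)). The main content is the converse. There the band need only cover functions that are typical for $\mu$, whereas the resulting posterior is nearly optimal at every function in every ball. The added prior mass is found by a fixed point argument and is not explicit. The same is true in Theorem 1(a).

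### 4.3. The oracle case

For the oracle rate, the restriction is an explicit property of the realizations. Call $\mu$ *sign-invariant* if it is unchanged when the coefficients at each level $j$ are multiplied by $s_j$, for every sequence of signs $s_j=\pm1$. Priors with independent symmetric coefficients are sign-invariant, and so are their mixtures.

**Theorem 3.** *Assume* (S1) *and* (S2). *For every prior $\mu$,*
$$\operatorname{dist}(\mu,\mathcal O(\ell_1))=\mu\{f:\ f\text{ does not have a polished tail at }t_0\}.$$
*If $\mu$ is sign-invariant, the same formula holds for $\operatorname{dist}(\mu,\mathcal O(\ell_0))$. In both cases, for any given $1\le u<\infty$, the approximating priors can be chosen so that $R_n^u(\Pi,f_0,\ell_1)=O(r_n(f_0)^u)$ uniformly on bounded subsets of $\Theta$.*

**Remark 3.** The priors in Theorems 1(b) and 3 are explicit. A function is drawn from a restriction of $\mu$. With small probability, its details at $t_0$ beyond a random level are replaced by spike-and-slab variables. This operation maps each $B^r_{p,q}$ into itself, so Besov membership that holds with probability one is preserved.

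## 5. A-priori Besov Membership of Adaptive Models

We first give a sufficient condition for the distance in Theorem 2 to vanish.

**Proposition 1.** *Assume* (S1). *Suppose that for $\mu$-almost every $g$ there is an integer $\kappa\ge1$ such that*
$$\sum_{i\ge j}a_i(g)\le j^\kappa\max_{j\le i\le j+\kappa\log j}a_i(g)\qquad\text{for all }j\ge\kappa. \tag{5.1}$$
*Then $\operatorname{dist}(\mu,\mathcal N(\ell_\infty))=0$.*

The distance does not always vanish. A single atom of arbitrarily small mass can destroy near adaptivity, whatever the rest of the prior is. The example is a lacunary series, of the kind used against confidence sets by Bull (2012) and Szabó, van der Vaart and van Zanten (2015).

**Proposition 2.** *Assume* (S1) *and* (S2). *For every $\alpha>0$ there is a $g\in H(\alpha,1)$ such that no prior with an atom at $g$ belongs to $\mathcal N(\ell_0)$ or $\mathcal N(\ell_\infty)$.*

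Now consider the priors of Abramovich, Sapatinas and Silverman (1998). They are versions, not depending on $n$, of those in Section 5 of Bochkina and Sapatinas (2009). Let
$$\theta_{jk}=c_12^{-bj}\eta_{jk}\zeta_{jk},\qquad \mathbb P(\eta_{jk}=1)=1-\mathbb P(\eta_{jk}=0)=\min(1,c_22^{-\beta j}). \tag{5.2}$$
Here all variables are independent, the $\zeta_{jk}$ are standard Gaussian or standard Laplace, $c_1,c_2>0$, $b>1/2$ and $\beta\ge0$.

**Proposition 3.** *Assume* (S1). *Let $\mu$ be the prior* (5.2), *with fixed hyperparameters or with an arbitrary hyperprior on $(c_1,c_2,b,\beta)$.*

1. $\operatorname{dist}(\mu,\mathcal N(\ell_\infty))=0$.
2. *Under* (S2), *$\operatorname{dist}(\mu,\mathcal O(\ell_0))$ equals the hyperprior probability that $\beta=0$.*

Thus every belief about Besov regularity that (5.2) can express is compatible with near adaptivity at all points. Oracle adaptivity at a point requires only some sparsity, $\beta>0$. By contrast, every oracle adaptive prior is singular to each dense Gaussian or Laplace series prior of the form (5.2), and to every mixture of them.

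## Appendix: Proofs

Constants $C,c>0$ may change from line to line. They may depend on fixed quantities such as $A$, $I$, $u$ and $\delta$, but not on $n$ or $f_0$. We always take $n$ large.

### A.1. Auxiliary statements

For a statistic $0\le S\le1$, the Cauchy–Schwarz inequality gives, as in Brown and Low (1996),
$$\mathbb E_fS\le\exp(n\|f-f'\|_2^2/2)\,(\mathbb E_{f'}S)^{1/2}. \tag{A.1}$$
Let $D_n(f)=\max\{|Y_{jk}-\theta_{jk}(f)|:j\le\log_2n,\ k\in K_j\}$. Then
$$\mathbb P_f\big(D_n(f)>xn^{-1/2}\big)\le Cne^{-x^2/2}. \tag{A.2}$$

**Lemma 1.** *Let $\Pi$ be a prior, $\ell$ one of the three losses, and $0<\eta<1/2$. There is a random $\ell$-ball $\mathcal C_n$ such that $\int\mathbb P_f(f\notin\mathcal C_n)\,\Pi(df)\le\eta$ and, for all $f_0\in\Theta$ and $r\ge1/n$,*
$$\Pi\big(\ell(f-f_0)>r\mid Y\big)\le\eta\quad\Longrightarrow\quad\sup_{f\in\mathcal C_n}\ell(f-f_0)\le5r.$$

**Proof.** Let $(f_i)$ be dense in $\Theta$. Let $R_i$ be the radius of the smallest closed ball around $f_i$ with posterior mass at least $1-\eta$. Take the ball with the first index $i$ such that $R_i\le\inf_lR_l+1/n$. The first claim follows from Bayes' formula. Under the hypothesis of the second, $R_i\le r+1/n$, and $\mathcal C_n$ meets the ball of radius $r$ around $f_0$. Hence $\mathcal C_n$ lies within $r+2R_i\le5r$ of $f_0$. ∎

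The next lemma turns a bound on average over a prior into a bound at each of countably many parameters. It is related to the reverse information projection (Li (1999), and Grünwald, de Heide and Koolen (2024)) and to the fixed point construction of priors by Müller and Norets (2016). The map in the proof is that of Nash (1951). Parameters may carry labels, which do not affect the distribution of the data.

**Lemma 2.** *Let $\mu$ be a prior, let $\vartheta_1,\vartheta_2,\dots$ be further labeled points of $\Theta$, and let $1\le W_i\to\infty$. Suppose that measurable functions $L_n\ge0$ satisfy*
$$\sum_n\mathbb E_gL_n(g,Y)\le1\quad\text{for $\mu$-a.e. }g,\qquad\sum_n\mathbb E_{\vartheta_i}L_n(\vartheta_i,Y)\le W_i\quad\text{for all }i,$$
*where the $n$th term refers to sample size $n$. Then, for every $\delta>0$, there are $w_i\ge0$ with $\sum_iw_iW_i\le\delta$ such that the prior $\Pi_w\propto\mu+\sum_iw_i\delta_{\vartheta_i}$ satisfies*
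$$\sum_n\mathbb E_{\vartheta_i}\int L_n(\vartheta,Y)\,\Pi_w(d\vartheta\mid Y)\le(1+1/\delta)W_i\qquad\text{for all }i. \tag{A.3}$$

**Proof.** Let $W_iv_i^N(w)$ be the left side of (A.3) with $L_n$ replaced by $\min(L_n,N)\mathbb I(n\le N)$.

The function $v_i^N$ is continuous on the non-negative summable sequences. Indeed, when $w$ converges in the $l^1$-norm, the numerator and the denominator in Bayes' formula converge in $L^1(\mathbb P_0)$. The denominator is positive, the ratio is at most $N$, and $\mathbb P_{\vartheta_i}\ll\mathbb P_0$.

Consider the simplex of sequences $w\ge0$ supported on $\{1,\dots,N\}$ with $\sum_iw_iW_i=\delta$. Put $x_i=w_iW_i/\delta$ and $\bar v=\sum_ix_iv_i^N(w)$. By Bayes' formula, the expected posterior loss and the expected loss have the same integral with respect to $\mu+\sum_iw_i\delta_{\vartheta_i}$. Dropping the contribution of $\mu$ to the first integral gives $\delta\bar v\le1+\delta$.

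By Brouwer's theorem, the map
$$x_i\mapsto\frac{x_i+(v_i^N-\bar v)_+}{1+\sum_{l\le N}(v_l^N-\bar v)_+},\qquad i\le N,$$
has a fixed point. There, $(v_i^N-\bar v)_+=x_i\sum_{l\le N}(v_l^N-\bar v)_+$. If the sum were positive, then $v_i^N>\bar v$ whenever $x_i>0$, which contradicts the definition of $\bar v$. Thus there is a $w^N$ with $v_i^N(w^N)\le1+1/\delta$ for all $i\le N$.

Since $W_i\to\infty$, the set $\{w\ge0:\sum_iw_iW_i\le\delta\}$ is compact in $l^1$. Let $w$ be a limit point of $(w^N)$. The function $v_i^N$ increases with $N$, so continuity gives $v_i^{N'}(w)\le1+1/\delta$ for all $i$ and $N'$. Letting $N'\to\infty$ proves (A.3). ∎

### A.2. Modifying a prior by means of a band

Let $k_n=\lceil(\log n)^4\rceil$, and let $n'$ be the largest power of two not exceeding $n/k_n$.

**Lemma 3.** *Assume* (S1). *Let $\ell$ be one of the three losses, let $(\mathcal C_n)$ be a band, and let $\mu$ be concentrated on*
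$$\Gamma_{N_0}=\{g:\|g\|_*\le N_0,\ \mathbb P_g(g\notin\mathcal C_n)\le1/100\text{ for all dyadic }n\ge N_0\}.$$
*For every $\delta>0$ there is a prior $\Pi$ with $\|\Pi-\mu\|\le\delta$ and the following property. Fix $A$, $u$ and a compact interval $I\subset(0,\infty)$. For all large $n$, all $\nu\in I$, $f_0\in H(\nu,A)$ and $r>0$, if*
$$\mathbb P_{f_0}\Big(\sup_{f\in\mathcal C_{n'}}\ell(f-f_0)>r\Big)\le\frac1{100}\quad\text{at sample size }n', \tag{A.4}$$
*then $R_n^u(\Pi,f_0,\ell)\le C\{r+(\log n)^3\rho_n(\nu)\}^u$.*

**Proof.** *Step 1: a majority vote.* By adding auxiliary Gaussian noise, split $Y$ into $k_n$ independent observations from (2.1) with sample size $n'$. Compute $\mathcal C_{n'}$ from each of them.

Let $\alpha_n(g,Y)$ be the conditional probability, given $Y$, that at least half of these sets miss $g$. Let $\chi_n(Y)$ be the conditional probability that at least half of them contain a point farther than $r$ from $f_0$. For $g\in\Gamma_{N_0}$, and under (A.4),
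$$\mathbb E_g\alpha_n(g,Y)\le2^{k_n}100^{-k_n/2}=5^{-k_n},\qquad\mathbb E_{f_0}\chi_n(Y)\le5^{-k_n}.$$
If $\ell(g-f_0)>r$, every set has at least one of the two properties. Therefore
$$\mathbb I\big(\ell(g-f_0)>r\big)\le\alpha_n(g,Y)+\chi_n(Y). \tag{A.5}$$

*Step 2: the prior.* For integers $N\ge2$ and $m\ge1$, let
$$S_{N,m}=\big\{f:\|f\|_*\le m,\ a_j(f)=2^{m/2}N^{-1/2}(j-m+1)^{-2}\text{ for all }j\ge m\big\}.$$
The squared $L^2$-norm of level $j$ is at most $Ca_j(f)^2$, so $S_{N,m}$ is totally bounded in $L^2$. Choose a finite $N^{-1/2}$-net in each non-empty $S_{N,m}$. Give its points the label $(N,m)$ and the cost $W=Ne^{m^3}$. Enumerate all these points as $\vartheta_i$; then $W_i\to\infty$.

Let $x_n=2n^{-1/2}(\log n)^2$. For $n$ beyond a fixed threshold, define
$$L_n(g,Y)=n^{-2}e^{k_n}\alpha_n(g,Y),\qquad L_n(\vartheta_i,Y)=n^{-2}\big\{e^{m^3}+e^{k_n}\mathbb I(D_n(\vartheta_i)>x_n)\big\},$$
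where $(N,m)$ is the label of $\vartheta_i$. Put $L_n=0$ for smaller $n$. By Step 1 and (A.2), Lemma 2 applies. Let $\Pi$ be the resulting prior, so that $\|\Pi-\mu\|\le\sum_iw_i\le\delta$. It does not depend on $A$, $u$, $I$ or $f_0$.

*Step 3: a reference point.* Let $m_*$ be the least $m\ge1$ such that
$$A2^{-j\nu}\le2^{m/2}n^{-1/2}(j-m+1)^{-2}\quad\text{for all }j\ge m.$$
Uniformly in $\nu\in I$ we have $2^{m_*}\asymp n^{1/(2\nu+1)}$, and so $c\log n\le m_*\le\log_2n$.

At each level $j\ge m_*$, replace one coefficient of $f_0$ by $n^{-1/2}2^{-(j-m_*)/2}(j-m_*+1)^{-2}$. The resulting function lies in $S_{n,m_*}$, within $L^2$-distance $3n^{-1/2}$ of $f_0$. Hence some $\vartheta_i$ with label $(n,m_*)$ satisfies $\|\vartheta_i-f_0\|_2\le4n^{-1/2}$. For this point, (A.3) gives
$$\mathbb E_{\vartheta_i}\int n^2L_n\,d\Pi(\cdot\mid Y)\le Cn^3e^{m_*^3}.$$

We transfer this bound to $f_0$ by (A.1). First, the $\mathbb E_{f_0}$-expected posterior mass of the added points with second label $m$ is at most
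$$C\big(n^3e^{m_*^3-m^3}\big)^{1/2}. \tag{A.6}$$
Next, the expected posterior mass of the added points with $D_n>x_n$ is at most $C(n^3e^{m_*^3-k_n})^{1/2}$. The same bound holds for the expected posterior integral of $\alpha_n$ over the component $\mu$. Both are $O(e^{-c(\log n)^4})$.

*Step 4: the risk.* Suppose that $D_n(f_0)\le x_n$, and consider an added point $\vartheta$ with $m\le m_*$ and $D_n(\vartheta)\le x_n$. Its coefficients differ from those of $f_0$ by at most $2x_n$ up to level $m_*$. In particular, $a_{m_*}(\vartheta)\le3\cdot2^{m_*/2}x_n$. The definition of $S_{N,m}$ gives $\sum_{j\ge m_*}a_j(\vartheta)\le2m_*a_{m_*}(\vartheta)$. Consequently,
$$\|\vartheta-f_0\|_*\le Cm_*2^{m_*/2}x_n\le C(\log n)^3\rho_n(\nu).$$

Now consider the remaining added points with $m\le m_*$, the event $D_n(f_0)>x_n$, and the points $g$ of the component $\mu$ with $\ell(g-f_0)>r$. By Step 3, (A.2) and (A.5), their total expected posterior mass is $O(e^{-c(\log n)^4})$. The loss is at most $C\log n$ at all points other than added points with $m>m_*$.

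At an added point with $m>m_*$ the loss is at most $Cm$. By (A.6), these points contribute at most
$$C\sum_{m>m_*}m^u\big(n^3e^{m_*^3-m^3}\big)^{1/2}=O\big(e^{-c(\log n)^2}\big)$$
to the risk. Both remainders are smaller than any power of $n$, and the lemma follows. ∎

### A.3. Modifying a prior at a point

Assume (S1) and (S2), so that $\lambda_j\asymp2^{j/2}$. The functions $e_j=\lambda_j^{-1}\sum_k\psi_{jk}(t_0)\psi_{jk}$ are orthonormal. With $c_j(f)=\langle f,e_j\rangle$ we have $d_j(f)=\lambda_jc_j(f)$. Under $\mathbb P_{f_0}$, the corresponding observations are $X_j=c_j(f_0)+n^{-1/2}\xi_j$, with independent standard Gaussian $\xi_j$.

Given a prior $\mu$, $0<\delta<1$ and $u\ge1$, define a prior $\Pi$ as follows.

1. Draw $g\sim\mu$.
2. Independently draw $\tau$, with $\mathbb P(\tau=l)=\delta2^{-l-1}$ for $l\ge0$ and $\mathbb P(\tau=\infty)=1-\delta$.
3. For each $i\ge\tau$, replace $c_i(g)$ by an independent variable with distribution $(1-\pi_i)\delta_0+\pi_ih$, where $\pi_i=2^{-8u(i+1)}$ and $h(x)=e^{-|x|}/2$.

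The part of $g$ orthogonal to all the $e_i$ is left unchanged. Clearly $\|\Pi-\mu\|\le\delta$.

**Lemma 4.** *Fix an integer $K$. Suppose that $\|f_0\|_*\le K$, that $j\le K\log n$ satisfies $T_j(f_0)\le2^{j/2}\varepsilon_n$, and that*
$$T_j(g)\le K\Big\{2^{j/2}\varepsilon_n+\sum_{m\le j+K}|d_m(g-f_0)|\Big\}\quad\text{for $\mu$-a.e. }g. \tag{A.7}$$
*Then, for $n$ large,*
$$\mathbb E_{f_0}\Pi\big(\ell_1(f-f_0)>C2^{j/2}\varepsilon_n\mid Y\big)\le n^{-1/20},\qquad R_n^u(\Pi,f_0,\ell_1)\le C(2^{j/2}\varepsilon_n)^u.$$
*The constant $C$ and the threshold for $n$ depend only on $K$, $\delta$, $u$ and the basis.*

**Proof.** For $i\ge j$ we have $|c_i(f_0)|\le C2^{-(i-j)/2}\varepsilon_n$. Put $J=j+K$. By increasing $K$, we may assume that $nc_i(f_0)^2\le(\log n)/8$ for $i>J$. Let
$$\Xi=1+\sup_m2^{-(m-J)_+/2}|\xi_m|/\sqrt{\log n}.$$
A union bound gives $\mathbb P(\Xi>C\sqrt t)\le n^{-t}$ for all $t\ge1$.

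Let $\varphi_n$ be the $N(0,1/n)$ density, and let $p_i=(1-\pi_i)\varphi_n+\pi_i\,h*\varphi_n$. Note that
$$ce^{-|x|}\le h*\varphi_n(x)\le1/2. \tag{A.8}$$
Given $X$, let $\tilde c_i$, $i\ge0$, be independent draws from the posteriors of the one-dimensional spike-and-slab priors. Given $g$, $\tau$ and $Y$, a posterior draw $f$ can be realized with $c_i(f)=\tilde c_i$ for $i\ge\tau$. Hence $\ell_1(f-f_0)\le E_1+E_2$, where
$$E_1=\sum_{m<\tau}|d_m(g-f_0)|,\qquad E_2=\sum_{i\ge0}\lambda_i|\tilde c_i-c_i(f_0)|.$$
Unconditional probabilities below refer to the joint law of the data and the posterior draw.

*The term $E_1$.* Given $g$ and $Y$, the posterior probability of $\tau=l$ is proportional to
$$\omega_l=\mathbb P(\tau=l)\prod_{m<l}\frac{\varphi_n(X_m-c_m(g))}{p_m(X_m)},\qquad0\le l\le\infty.$$
Put $y_m=|X_m-c_m(g)|/\varepsilon_n$, $z_0=0$, and
$$z_l=\max_{m<l,\ m\le J}2^{-(J-m)/4}y_m,\qquad l\ge1.$$
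Summing a geometric series gives
$$\sum_{m<l,\ m\le J}|d_m(g-f_0)|\le C2^{j/2}\varepsilon_n(z_l+\Xi).$$
If $l>J$, then by (A.7) the same bound holds for $T_j(g)$. In all cases, therefore,
$$E_1\le C2^{j/2}\varepsilon_n(z_\tau+\Xi). \tag{A.9}$$

For $m\le J$, the $m$th factor of $\omega_l$ is at most $n^{C\Xi-y_m^2/2}$, by (A.8) and $1/\pi_m\le n^C$. For $m>J$, it is at most $(1-\pi_m)^{-1}\exp(n|c_m(g)X_m|)$, and $|X_m|\le C2^{(m-J)/2}\Xi\varepsilon_n$. Thus, when $l>J$,
$$n\sum_{m>J}|c_m(g)X_m|\le Cn\Xi\varepsilon_n2^{-J/2}T_j(g)\le C\Xi(z_l+\Xi)\log n.$$

Let $l\ge1$, and let $i$ be an index attaining the maximum in $z_l$. Since $1/\mathbb P(\tau=i)\le n^C$,
$$\frac{\omega_l}{\omega_i}\le\mathbb P(\tau=l)\,n^{C\Xi(J-i+1)+C\Xi(z_l+\Xi)-2^{(J-i)/2}z_l^2/2}.$$
If $z_l\ge C'\Xi$ with $C'$ large, the exponent is at most $-z_l^2/4$. The posterior probability of $\tau=l$ is at most $\omega_l/\omega_i$. Summing over $l$, we obtain
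$$\Pi\big(z_\tau>\max(C'\Xi,2\sqrt t)\mid g,Y\big)\le n^{-t}.$$
This bound does not depend on $g$. With (A.9), it gives
$$\mathbb P(E_1>C\sqrt t\,2^{j/2}\varepsilon_n)\le2n^{-t},\qquad t\ge1. \tag{A.10}$$

*The term $E_2$.* By (A.8), given $X_i$ and $\tilde c_i\ne0$, the variable $\sqrt n(\tilde c_i-X_i)$ has density at most $Ce^{-z^2/4}$. For $i\le J$, the posterior probability of $\tilde c_i=0$ is at most $n^Ce^{-nX_i^2/4}$. Hence, for $i\le J$ and $x>0$,
$$\mathbb P(|\tilde c_i-X_i|>x\varepsilon_n\mid X)\le n^{C-x^2/4}.$$
It follows that the part of $E_2$ with $i\le J$ also satisfies (A.10).

For $i>J$, the posterior probability of $\tilde c_i\ne0$ is at most $\min\{1,\pi_i/\varphi_n(X_i)\}\le\{\pi_i/\varphi_n(X_i)\}^{1/2}$. If $X_i$ had mean zero, its expectation would therefore be at most $C\pi_i^{1/2}n^{-1/4}$. By (A.1),
$$\mathbb P(\tilde c_i\ne0)\le C\pi_i^{1/4}n^{-1/16}.$$
So, with probability at least $1-Cn^{-1/16}$, all $\tilde c_i$ with $i>J$ vanish, and these levels contribute at most $T_j(f_0)$. Together with (A.10) for $t=1$, this proves the first claim.

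For the second claim, the Cauchy–Schwarz inequality bounds the $L^u$-norm of $(\tilde c_i-c_i(f_0))\mathbb I(\tilde c_i\ne0)$, $i>J$, by $Cn^{-1/2}\pi_i^{1/(8u)}\le Cn^{-1/2}2^{-i}$. By Minkowski's inequality, the part of $E_2$ with $i>J$ has $L^u$-norm at most $Cn^{-1/2}+T_j(f_0)$. The other terms are handled by integrating (A.10). ∎

### A.4. Proofs of the theorems

We repeatedly use the identity $\|\mu(\cdot\mid\Gamma)-\mu\|=1-\mu(\Gamma)$.

**Proof of Theorem 1.** We may assume $\delta<1$. Enumerate $Q\times\mathbb N$ as $(\nu_l,A_l)$, $l\ge1$, and put $H_l=H(\nu_l,A_l)$.

(a) If $g\notin H_l$, some coefficient of $g$ exceeds its bound in the definition of $H_l$. Hence there is a least $N_l(g)<\infty$ such that, for all $n\ge N_l(g)$, some coefficient at a level $j\le\log_2n$ exceeds its bound by more than $4\varepsilon_n$. Put $N_l(g)=1$ for $g\in H_l$.

Choose $n_l$ with $\mu(N_l>n_l)\le\delta2^{-l-2}$, and set
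$$\Gamma=\{g:N_l(g)\le n_l\text{ for all }l\},\qquad\mathcal C_n=\{g\in\Gamma:D_n(g)\le2\varepsilon_n\}.$$
By (A.2), this band covers every $g\in\Gamma$. Thus $\mu(\Gamma_{N_0})\ge1-\delta/2$ for some $N_0$.

Suppose that $f_0\in H_l$, $n\ge n_l$ and $D_n(f_0)\le2\varepsilon_n$. Every $g\in\mathcal C_n$ then has coefficients within $4\varepsilon_n$ of those of $f_0$ up to level $\log_2n$, and so $g\in H_l$. Splitting the levels at $2^j\asymp\varepsilon_n^{-2/(2\nu_l+1)}$ gives $\|g-f_0\|_*\le C\rho_n(\nu_l)$.

Hence (A.4) holds for large $n$ with $r=C\rho_{n'}(\nu_l)\le C(\log n)^2\rho_n(\nu_l)$. Apply Lemma 3 to $\mu(\cdot\mid\Gamma_{N_0})$, with $\delta/2$ in place of $\delta$.

(b) There is an $A_l'$ such that $|d_m(f_0)|\le A_l'2^{-m\nu_l}$ for all $m$ and all $f_0\in H_l$. Let $j$ be the least integer with $\sum_{m\ge j}A_l'2^{-m\nu_l}\le2^{j/2}\varepsilon_n$. Then $2^{j/2}\varepsilon_n\asymp\rho_n(\nu_l)$.

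If $|d_m(g)|\le A_l'2^{-m\nu_l}$ for all $m$, the inequality in (A.7) holds with $K=1$. Otherwise, let $m_0$ be the first level at which this bound fails, and let $\Delta>0$ be the excess. Then the inequality holds for every $K\ge\max\{m_0,T_0(g)/\Delta\}$. In both cases it holds with a finite measurable $K_l(g)$, for all $n$ and all $f_0\in H_l$.

As in (a), choose a set of $\mu$-probability at least $1-\delta/2$ on which each $K_l$ is bounded. Condition $\mu$ on this set and apply Lemma 4 with $\delta/2$. The prior in that lemma does not depend on $K$, so it serves for every $l$. ∎

**Proof of Theorem 2.** Let $\Pi\in\mathcal N(\ell)$, and take the balls of Lemma 1 with $\eta=(\log n)^{-2}$. By (3.1) and two applications of Markov's inequality,
$$\Pi\big(\ell(f-f_0)>(\log n)^{\kappa+3}\rho_n(\nu)\mid Y\big)\le\eta$$
with $\mathbb P_{f_0}$-probability at least $1-1/\log n$. So these balls form an adaptive band.

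Since $\eta$ is summable over dyadic $n$, the sum of $\mathbb P_g(g\notin\mathcal C_n)$ over dyadic $n$ is finite for $\Pi$-almost every $g$. Thus the set $E$ of uncovered functions has $\Pi(E)=0$, and $\|\Pi-\mu\|\ge\mu(E)$. This proves "$\ge$".

Conversely, take any adaptive band, with uncovered set $E$, and suppose that $\mu(E)<1$. The sets $\Gamma_{N_0}$ increase to a set containing $E^c$. Apply Lemma 3 to $\mu(\cdot\mid\Gamma_{N_0})$. By (3.3), condition (A.4) holds for large $n$ with
$$r=(\log n')^\kappa\rho_{n'}(\nu)\le C(\log n)^{\kappa+2}\rho_n(\nu).$$
The resulting prior satisfies (3.1) for $(R_n^u)^{1/u}$, for every $u$. Its distance from $\mu$ is at most $\delta+1-\mu(\Gamma_{N_0})$. Let $\delta\to0$ and $N_0\to\infty$.

If $\mu(E)=1$, we only need one such prior to exist. For this, apply the same construction to the point mass at zero, with the adaptive band that equals $\{0\}$ when $D_n(0)\le2\varepsilon_n$ and is empty otherwise. ∎

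**Proof of Theorem 3.** *Upper bound.* Let $\mu_L=\mu(\cdot\mid\mathcal P_L)$, or the point mass at zero if $\mu(\mathcal P_L)=0$. Construct $\Pi$ from $\mu_L$ as in Section A.3.

Given $f_0$ with $\|f_0\|_*\le A$, let $j$ be the least integer such that $T_j(f_0)\le2^{j/2}\varepsilon_n$. Then $j\le C\log n$. For $i<j$ we have $T_i(f_0)>2^{(j-1)/2}\varepsilon_n$, and so $2^{j/2}\varepsilon_n\le\sqrt2\,r_n(f_0)$. For $g\in\mathcal P_L$,
$$T_j(g)\le L\Big\{T_j(f_0)+\sum_{m=j}^{j+L}|d_m(g-f_0)|\Big\},$$
which gives (A.7). By Lemma 4, $\Pi\in\mathcal O(\ell_1)\subset\mathcal O(\ell_0)$ and the stated risk bound holds. Finally, $\|\Pi-\mu\|\le\delta+1-\mu(\mathcal P_L)$, which tends to $\mu(\mathcal P^c)$ as $\delta\to0$ and $L\to\infty$.

*Lower bound.* Let $\Pi\in\mathcal O(\ell)$ with $\ell\in\{\ell_0,\ell_1\}$. Define
$$f^{[j]}=f-\sum_{i\ge j}c_i(f)e_i,\qquad\sigma_j=\|f-f^{[j]}\|_2,$$
$$U_j=\sum_{i\ge j}2^{-(i-j)/2}|d_i(f)|,\qquad V_j=\Big(\sum_{i\ge j}d_i(f)^2\Big)^{1/2}.$$
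We first show that, for $\Pi$-almost every $f$,
$$\ell(f-f^{[j]})=O(U_j)\quad\text{as }j\to\infty. \tag{A.11}$$

Fix $A$. If $\|f\|_*\le A$, then $\|f^{[j]}\|_*\le CA$ and $r_n(f^{[j]})\le2^{j/2}\varepsilon_n$. Let $M$ and $B$ be the constants in (3.2) for the radius $CA$, and take the balls of Lemma 1 with $\eta=n^{-B/2}$. As in the proof of Theorem 2, they cover $\Pi$-almost every $f$. Fix a covered $f$ with $\|f\|_*\le A$.

By Markov's inequality and Lemma 1, the event
$$\sup_{f'\in\mathcal C_n}\ell(f'-f^{[j]})\le5M2^{j/2}\varepsilon_n \tag{A.12}$$
fails with $\mathbb P_{f^{[j]}}$-probability at most $n^{-B/2}$. If $\sigma_j\le\sqrt B\,\varepsilon_n/2$, then by (A.1) it fails with $\mathbb P_f$-probability at most $n^{-B/8}$. For all large dyadic $n$, the events (A.12) and $\{f\in\mathcal C_n\}$ therefore intersect. Thus, for such $n$ and every $j$,
$$\sigma_j\le\sqrt B\,\varepsilon_n/2\quad\Longrightarrow\quad\ell(f-f^{[j]})\le5M2^{j/2}\varepsilon_n.$$

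If $\sigma_j=0$, there is nothing to prove. Otherwise, take the largest dyadic $n$ satisfying the hypothesis. It tends to infinity with $j$, and it satisfies $\varepsilon_n\le C\sigma_j$. Since $2^{j/2}\sigma_j\le CU_j$, (A.11) follows.

Next we show that
$$V_j=O(U_j)\quad\Longrightarrow\quad f\in\mathcal P. \tag{A.13}$$
By the Cauchy–Schwarz inequality, $U_j\le\sum_{i=j}^{j+L}|d_i(f)|+2^{-L/2}V_j$. So, for a large fixed $L$ and all large $j$,
$$V_j\le C\sum_{i=j}^{j+L}|d_i(f)|\le C\sqrt{L+1}\,(V_j^2-V_{j+L+1}^2)^{1/2}.$$
It follows that $V_{j+L+1}\le\gamma V_j$ for some $\gamma<1$. Hence $T_j(f)\le\sum_{i\ge j}V_i\le CV_j$, and (3.4) follows from the last display.

For $\ell=\ell_1$ we have $V_j\le T_j(f)=\ell_1(f-f^{[j]})$. Then (A.11) and (A.13) give $\Pi(\mathcal P)=1$, and so $\|\Pi-\mu\|\ge\mu(\mathcal P^c)$.

For $\ell=\ell_0$, let $F$ be the set on which (A.11) holds, so that $\Pi(F)=1$. Fix $f\notin\mathcal P$, and multiply its levels by independent uniform signs $s_i$. This leaves $U_j$ and $V_j$ unchanged. By (A.13), $V_j/U_j\to\infty$ along a subsequence. By the Paley–Zygmund inequality,
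$$\mathbb P\Big(\Big|\sum_{i\ge j}s_id_i(f)\Big|\ge V_j/2\Big)\ge\frac3{16}.$$
With probability at least $3/16$ this event occurs infinitely often along the subsequence, and then the randomized function is not in $F$. Membership of $F$ is a tail event for the signs, so it has probability zero.

If $\mu$ is sign-invariant, Fubini's theorem now gives $\mu(F\setminus\mathcal P)=0$. Therefore $\|\Pi-\mu\|\ge\mu(F^c)\ge\mu(\mathcal P^c)$. ∎

### A.5. Proofs of the propositions

**Proof of Proposition 1.** Let $G_\kappa$ be the set defined by (5.1). By (A.2), the band $\mathcal C_n=\{g\in G_\kappa:D_n(g)\le2\varepsilon_n\}$ covers every $g\in G_\kappa$.

Let $\nu\in I$, $f_0\in H(\nu,A)$ and $D_n(f_0)\le2\varepsilon_n$. Choose $j$ with $2^j\asymp\varepsilon_n^{-2/(2\nu+1)}$. For large $n$ we have $j\ge\kappa$ and $j+\kappa\log j\le\log_2n$. Every $g\in\mathcal C_n$ satisfies $a_i(g-f_0)\le4\cdot2^{i/2}\varepsilon_n$ for $i\le\log_2n$. Hence $a_i(g)\le C2^{i/2}\varepsilon_n$ for $j\le i\le j+\kappa\log j$.

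By (5.1), $\|g-f_0\|_*\le Cj^{2\kappa}\rho_n(\nu)$, so the band is adaptive. Since $\mu(G_\kappa)\to1$ as $\kappa\to\infty$, the result follows from Theorem 2. ∎

**Proof of Proposition 2.** Let $j_l=2^{2^l}$, so that $j_{l+1}=j_l^2$. Put
$$g=\sum_{l\ge1}2^{-j_l(\alpha+1/2)}e_{j_l}\in H(\alpha,1).$$
Its $l$th partial sum $g_l$ belongs to $H(\nu_l,2)$, where $\nu_l=\alpha+1/j_l$.

Choose a dyadic $n$ with $n\le2^{(2\alpha+1)j_{l+1}}<2n$. Then $n\|g-g_l\|_2^2\le2$ and $\ell_0(g-g_l)\ge cn^{-\alpha/(2\alpha+1)}$. Since $\log n\asymp j_l^2$, for large $l$ we have
$$\ell_0(g-g_l)/\rho_n(\nu_l)\ge\exp(c\sqrt{\log n}).$$
For any band that is adaptive for $\ell_0$, (3.3) therefore gives $\mathbb P_{g_l}(g\in\mathcal C_n)\to0$ as $l\to\infty$. By (A.1), $\mathbb P_g(g\in\mathcal C_n)\to0$ along the same sequence.

So no adaptive band covers $g$, and Theorem 2 gives $\operatorname{dist}(\delta_g,\mathcal N(\ell_0))=1$. This means that $\Pi(\{g\})=0$ for every $\Pi\in\mathcal N(\ell_0)$. Finally, $\mathcal N(\ell_\infty)\subset\mathcal N(\ell_0)$. ∎

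**Proof of Proposition 3.** The prior $\mu$ is sign-invariant. By Proposition 1 and Theorem 3, it is enough to study the realizations for fixed hyperparameters. Put $\gamma_j=2^{-j(b-1/2)}$.

1. If $\beta>1$, only finitely many coefficients are non-zero, almost surely, and (5.1) holds. Suppose that $\beta\le1$. Almost surely, $a_i\le Ci\gamma_i$ for all large $i$. The events $\{a_i\ge c_1\gamma_i\}$ are independent, with probabilities bounded away from zero. By the Borel–Cantelli lemma, for all large $j$ one of them occurs with $j\le i\le j+C\log j$. These two facts give (5.1).

2. If $\beta>0$, then $\sum_j\mathbb P(d_j\ne0)<\infty$, so $f\in\mathcal P$ almost surely. Suppose that $\beta=0$. The $d_j$ are independent. By (S1), $\inf_j\mathbb P(|d_j|\le x\gamma_j)>0$ for every $x>0$. By (S2) and symmetry, $\inf_j\mathbb P(|d_j|\ge c\gamma_j)>0$. Fix $L$. Almost surely there are infinitely many $j$ such that $|d_i|\le x\gamma_i$ for $j\le i\le j+L$, while $|d_{j+L+1}|\ge c\gamma_{j+L+1}$. For small $x$ this contradicts (3.4). Hence $f\notin\mathcal P$ almost surely. ∎
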